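# Tottering in Random Walk Kernels: Sharp Local Rademacher Complexity Exponents for Large Alphabets and Graphs of Subexponential Size

Claude

*Autonomous unpublished manuscript*

***Abstract*— The local Rademacher complexity (LRC) has been proposed as a measure of the expressiveness of graph kernels. For the random walk kernel it was observed to stall as the walk length $\eta$ grows, and tottering was blamed. We determine how far it can be raised when $\eta$ and the number $s$ of vertex labels are large. The kernel has about $s^{\eta+1}$ features. Consider undirected graphs of maximum degree $\rho\ge3$ with $e^{o(\eta)}$ vertices, let $\alpha=(\rho-2)/(\rho-1)$, and fix $\delta>0$. We prove that a single set of at most $s^{(\alpha+\delta)\eta}$ features carries all but an exponentially small part of every feature vector, however lengths and edges are weighted. Conversely, we construct $s^{(\alpha-\delta)\eta}$ graphs of polynomial size whose normalized feature vectors are almost orthonormal under uniform weights. On forests the exact exponent is half as large, and it is $1/2$ when their degree is unrestricted. Without tottering it is $1$. These exponents locate the radius and the sample size at which localization is guaranteed to improve on the global complexity. For forests, we also show that the size restriction cannot be dropped.**

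***Index Terms*— Expressiveness, graph kernels, local Rademacher complexity (LRC), lower bounds, random walks, tottering.**

## I. Introduction

A graph kernel may have a huge number of features and still offer a learning algorithm few usable directions, since the presence of one substructure forces the presence of others. The local Rademacher complexity (LRC) accounts for such dependences through the spectrum of the Gram matrix [2], [3]. Oneto *et al.* [1] therefore adopted it to measure the expressiveness of graph kernels. In their experiments it grew with the size of the substructures for every kernel but one. For the kernel that counts walks of length at most $\eta$ ($\eta$-RW), it stopped growing at about $\eta=3$. They attributed this to *tottering*, the tendency of a walk to retrace its steps, but gave no bound on the effect.

Random walk kernels go back to [4] and [5], and a variant that forbids tottering was proposed in [6]. The closest theoretical studies address other questions. The halting effect of [7] is caused by rapidly decaying length weights, and it disappears when the weights are changed. The analysis of [8] concerns which vertices and graphs walk counts can distinguish. We know of no earlier data-independent bound on the effective dimension of the labeled kernel that holds for all weights and improves on the exponent given by counting features. An argument based on rank cannot provide one (Remark 1).

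We show here how far the complexity measured in [1] can be raised by changing the weights and the data. Let $s$ be the number of labels, let $s$ and $\eta$ be large, and let the graphs be undirected with $e^{o(\eta)}$ vertices. The largest attainable effective dimension is then $s^{(\alpha+o(1))\eta}$, with $\alpha$ as in Table I. Degree four, typical of organic molecules, gives $\alpha=2/3$ in general and $\alpha=1/3$ in the acyclic case.

**TABLE I. Exact exponents for large alphabets and graphs of subexponential size ($\rho\ge3$)**

| Class | Exponent $\alpha$ of $\eta$-RW | Without tottering |
|---|---|---|
| Graphs of degree at most $\rho$ | $\dfrac{\rho-2}{\rho-1}$ | $1$ |
| Forests of degree at most $\rho$ | $\dfrac{\rho-2}{2(\rho-1)}$ | $1$ |
| All forests | $\dfrac12$ | $1$ |

The obstacle is that the squared norm of a feature vector counts pairs of equally labeled walks. The resulting distribution on walks depends on the labels and is not stationary. We compare it with a stationary reversible chain through an entropy argument in the spirit of [11]. We then bound the number of vertices that this chain visits by a version of the Dirichlet principle [9]. A related extremal property of regular trees, for the speed of a walk, appears in [10]. Our examples use the maximal entropy random walk, whose behavior on complete trees was worked out in [12].

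Section II fixes the learning framework, and Section III defines the kernels. Section IV gives the upper bound, the matching examples, and their consequences for the LRC. Section V examines larger graphs, and Section VI concludes. The longer proofs are collected in the Appendix.

## II. Learning Framework

Let $G_1,\dots,G_n$ be a sample, let $\phi$ be a feature map that does not vanish on it, and let $\bar\phi=\phi/\|\phi\|$. Let $\Phi$ have rows $\bar\phi(G_i)$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Phi\Phi^T$. With independent uniform signs $\sigma_i$, define

$$\widehat R_n(r)=\mathbb E_\sigma\sup_{\|W\|\le1,\ \|\Phi W\|^2\le nr}\ \frac1n\sum_{i=1}^n\sigma_i\,W\cdot\bar\phi(G_i),\qquad \Psi(r)=\sum_{i=1}^n\min\Big\{r,\frac{\lambda_i}{n}\Big\}. \tag{1}$$

Thus $\widehat R_n(r)$ is the LRC at radius $r$, $\widehat R_n(1)$ is the global Rademacher complexity (GRC), and $\Psi(1)=1$. The next estimate is standard [2], [3] and corresponds to [1, Lemmas 8 and 9].

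*Lemma 1: For every $r>0$,*

$$\sqrt{\Psi(r)/(2n)}\le\widehat R_n(r)\le\sqrt{2\Psi(r)/n}. \tag{2}$$

*Proof:* In the eigenbasis of $\Phi\Phi^T$, consider the ellipsoid with squared semiaxes $\min\{nr,\lambda_i\}$. The set of feasible vectors $\Phi W$ contains it and is contained in $\sqrt2$ times it. The support function of the ellipsoid at $\sigma$ has second moment $n\Psi(r)$. By the Jensen and Khinchin–Kahane inequalities [13], its mean lies between $\sqrt{n\Psi(r)/2}$ and $\sqrt{n\Psi(r)}$. ∎

Hence $\sqrt{\Psi(r)}$ is the ratio of LRC to GRC, up to a factor of two. Up to constants, the spectral term of the local generalization bounds of [2] is the positive solution $\widehat r_n$ of

$$r=\sqrt{\Psi(r)/n}. \tag{3}$$

It never exceeds the global term $1/\sqrt n$. The bound in [1, Corollary 10] also contains confidence terms of order $1/\sqrt n$, which we do not study.

## III. Random Walk Kernels

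Graphs are finite, simple, and undirected, with vertex labels from an alphabet of $s\ge2$ letters. A *walk* of length $k$ is a sequence $x_0,\dots,x_k$ in which consecutive vertices are adjacent. Its labels *spell* a word of $k+1$ letters. Edges may carry positive weights, and the weight of a walk is the product of the weights of its steps.

Let $c_w(G)$ be the total weight of the walks of $G$ that spell $w$. Given *length weights* $\omega_0,\dots,\omega_\eta\ge0$, not all zero, the $\eta$-RW kernel has the features

$$\phi_w(G)=\sqrt{\omega_k}\,c_w(G),\qquad |w|=k+1\le\eta+1. \tag{4}$$

We call the weights *standard* if all edge weights equal one and $\omega_0\le\dots\le\omega_\eta$. This covers uniform weights, and also the kernel that uses length $\eta$ alone.

From now on, a *class* is one of the three families of Table I, and $\alpha$ is the number listed beside it.

*Remark 1:* Tottering does not reduce the exponent of the rank. Take standard weights, $\eta\ge2$, and a labeled path with $\eta+1$ vertices and endpoints $x,y$. The combination

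$$\phi(G)-\phi(G-x)-\phi(G-y)+\phi(G-x-y)$$

counts only the two walks that visit both endpoints. The feature vectors of paths therefore span at least $s^{\eta+1}/2$ dimensions.

*Remark 2:* Suppose that steps with $x_t=x_{t-2}$ are forbidden, as in [6], and that only length $\eta$ is used. A path with $\eta+1$ vertices then contains just those two walks. At least $s^{\eta+1}/2$ labeled paths have mutually orthogonal feature vectors, which gives the last column of Table I.

## IV. Expressiveness of Random Walk Kernels

### A. Upper Bound for All Weights

We first bound the rate at which a reversible process finds new vertices. The process may have hidden states, which is needed in order to handle pairs of walks.

*Lemma 2: For every class and $\varepsilon>0$ there is an integer $M\ge1$ with the following property. Let $G$ belong to the class, and let $(Z_t)$ be a finite stationary reversible Markov chain. Let $f$ map its states to vertices of $G$ so that $X_t=f(Z_t)$ is almost surely a walk. Then*

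$$\mathbb P\big\{X_0\notin\{X_1,\dots,X_M\}\big\}\le\alpha+\varepsilon. \tag{5}$$

Appendix A contains the proof. A return to a recent vertex repeats a recent letter, so the words spelled by such a process are compressible. The first main result transfers this property to the kernel.

*Theorem 3: For every class and $\delta\in(0,1)$ there are $c>0$, $s_0$, and $\eta_0$ such that the following holds for $s\ge s_0$ and $\eta\ge\eta_0$. There is a set $\mathcal W$ of at most $s^{(\alpha+\delta)\eta}$ words such that*

$$\sum_{w\notin\mathcal W}\phi_w(G)^2\le e^{-c\eta}\,\|\phi(G)\|^2 \tag{6}$$

*for every labeled graph $G$ of the class with at most $e^{c\eta}$ vertices, and for all length and edge weights.*

Appendix B contains the proof. The set $\mathcal W$ depends on neither the weights nor the sample. The theorem therefore also covers weights that are learned from the data.

### B. Matching Examples

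The examples are different labelings of a single graph, on which almost all long walks visit about $\alpha\eta$ vertices or more.

*Lemma 4: Fix a class of bounded degree and $\varepsilon\in(0,\alpha)$. There is $C$ such that, for all large $\eta$, the class contains a connected graph with at most $\eta^C$ vertices and the following property. The number of its walks of length at most $\eta$ that visit fewer than $(\alpha-\varepsilon)\eta$ vertices is at most $e^{-\sqrt\eta}$ times the number of its walks of length $\eta$.*

Appendix C contains the proof. The labelings come from random coding with deletion.

*Lemma 5: Let a graph have $K$ walks of length at most $\eta$, let its vertices be colored with $q\le s$ colors, and let $D>0$. There are*

$$N=\Big\lfloor\frac{\lfloor s/q\rfloor^{D}}{2K^2}\Big\rfloor \tag{7}$$

*labelings with two properties. First, the label of a vertex determines its color. Second, two walks of length at most $\eta$ that each visit at least $D$ vertices never spell the same word under two different labelings.*

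*Proof:* Assign disjoint sets of $\lfloor s/q\rfloor$ letters to the colors. Draw $2N$ labelings by choosing every label independently and uniformly from the appropriate set.

A walk that visits at least $D$ vertices spells a prescribed word with probability at most $\lfloor s/q\rfloor^{-D}$. The expected number of pairs of labelings that violate the second property is thus at most $2N^2K^2\lfloor s/q\rfloor^{-D}\le N$. Take an outcome with at most $N$ such pairs, and delete one member of each. ∎

We say that $u_1,\dots,u_N$ are *$\delta$-orthonormal* if there are orthonormal vectors $e_i$ with $\|u_i-e_i\|\le\delta$ for every $i$. We will use the elementary inequality

$$\Big\|\frac{u}{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\|u'\|}. \tag{8}$$

*Theorem 6: For every class and $\delta\in(0,\alpha)$ there are $C$, $s_0$, and $\eta_0$ such that the following holds for $s\ge s_0$ and $\eta\ge\eta_0$. The class contains at least $s^{(\alpha-\delta)\eta}$ connected labeled graphs, each with at most $\eta^C$ vertices, whose normalized feature vectors are $\delta$-orthonormal for all standard weights.*

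*Proof:* The case of all forests follows from that of forests of a large fixed degree, applied with $\delta/2$. So assume that the degree is at most $\rho$.

Take the graph of Lemma 4 with $\varepsilon=\delta/2$. Let $v$ be its number of vertices and $T$ its number of walks of length $\eta$. Color it greedily with $q=\rho^2+1$ colors, so that vertices at distance one or two have different colors. Apply Lemma 5 with $D=(\alpha-\delta/2)\eta$. Since $K\le2v\rho^\eta$, we obtain $N\ge\lfloor s^De^{-C'\eta}\rfloor$ with $C'$ independent of $s$. This is at least $s^{(\alpha-\delta)\eta}$ for large $s$.

For each labeling write $\phi=\phi^++\phi^-$, where $\phi^+$ counts the walks that visit at least $D$ vertices. The vectors $\phi^+$ have disjoint supports. A walk is determined by its first vertex and its word, so at most $v$ walks spell any word. Hence

$$\|\phi^-\|^2\le v\,\omega_\eta e^{-\sqrt\eta}\,T,\qquad \|\phi^+\|^2\ge\omega_\eta(1-e^{-\sqrt\eta})\,T.$$

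The ratio of these bounds tends to zero, and (8) completes the proof. ∎

### C. Local Versus Global Complexity

Together, the two theorems determine when localization is guaranteed to help.

*Corollary 7: For every class and $\delta\in(0,\alpha)$ there are $c>0$, $C$, $s_0$, and $\eta_0$ such that the following holds for $s\ge s_0$ and $\eta\ge\eta_0$.*

1) *For all weights and all samples of graphs of the class with at most $e^{c\eta}$ vertices,*

$$\Psi(r)\le e^{-c\eta}\quad\text{whenever }r\le s^{-(\alpha+\delta)\eta}. \tag{9}$$

*If $n\ge s^{2(\alpha+\delta)\eta}$, then $\widehat r_n\le e^{-c\eta/2}/\sqrt n$.*

2) *For every $n$ there is a sample of $n$ graphs of the class with at most $\eta^C$ vertices such that, for all standard weights,*

$$\Psi(r)\ge1-\delta\quad\text{whenever }r\ge\max\{1/n,\ s^{-(\alpha-\delta)\eta}\}. \tag{10}$$

*If $n\le s^{2(\alpha-\delta)\eta}$, this sample has $\widehat r_n\ge(1-\delta)/\sqrt n$.*

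*Proof:* Apply both theorems with $\delta/2$.

For 1), the columns of $\Phi$ indexed by $\mathcal W$ give an approximation of rank at most $|\mathcal W|$. By (6) and the Eckart–Young theorem, $\Psi(r)\le r|\mathcal W|+e^{-c\eta}$. This yields (9) after decreasing $c$. The claim on $\widehat r_n$ follows from $n\widehat r_n^{\,2}=\Psi(\widehat r_n)\le\Psi(1/\sqrt n)$.

For 2), Theorem 6 supplies $N\ge2s^{(\alpha-\delta)\eta}$ graphs. Form the sample by using each at most $\lceil n/N\rceil\le nr$ times. If the rows of $\Phi$ are replaced by the nearby orthonormal vectors, all Gram eigenvalues are at most $nr$, so that $\Psi(r)=1$.

The Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance [16]. The true sample therefore has $\sqrt{\Psi(r)}\ge1-\delta/2$, which gives (10). Finally, concavity of $\Psi$ gives $n\widehat r_n^{\,2}=\Psi(\widehat r_n)\ge\widehat r_n\sqrt n\,\Psi(1/\sqrt n)$, and the last claim follows. ∎

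By Lemma 1, part 2) concerns the LRC itself, so a sharper estimate of the LRC cannot avoid it.

The corollary also qualifies the explanation offered in [1]. The score used there is the area under the LRC curve divided by the GRC, which in our normalization is $\int_0^1\sqrt{\Psi(r)}\,dr$. By (10), this score can be arbitrarily close to its maximum in spite of tottering. The loss that tottering forces on every sample appears only at small radii.

## V. Graphs of Exponential Size

The size restriction in Theorem 3 cannot be removed for forests. On exponentially large trees, the exponent can exceed $1/2$ and come arbitrarily close to one.

*Theorem 8: For every $\delta\in(0,1)$ there are $\rho$, $s_0$, and $\eta_0$ such that the following holds for $s\ge s_0$ and $\eta\ge\eta_0$. There are at least $s^{(1-\delta)\eta}$ labeled trees, of degree at most $\rho$ and with at most $\rho^\eta$ vertices, whose normalized feature vectors are $\delta$-orthonormal for all standard weights.*

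Appendix D contains the proof. The degree has to grow as $\delta$ decreases, because a fixed degree forces some loss at every size.

*Theorem 9: Let $\rho\ge3$, $s\ge2$, and $j=\lfloor\eta/(64\rho^4)\rfloor$. There is a set of at most $2^{\eta+1}s^{\eta+1-j}$ words that carries at least a fraction $1-2^{-j}$ of $\|\phi(G)\|^2$, for all length weights and every labeled graph $G$ with degree at most $\rho$ and unit edge weights.*

Appendix E contains the proof.

## VI. Conclusion

For long walks, large alphabets, and undirected graphs of subexponential size, we found the exact exponent by which tottering reduces the effective dimension of the random walk kernel, both on graphs of bounded degree and on forests. No weighting of lengths or edges exceeds this exponent. Uniform weights attain it on graphs of polynomial size, and forbidding tottering restores the exponent one.

The exact exponents are asymptotic and do not predict the values measured in [1] for $\eta\le8$. The exact growth rate for a fixed small alphabet remains open, as does the exact exponent for a fixed degree and unrestricted size.

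## Appendix: Proofs

### A. Proof of Lemma 2

Let $P$ be the transition matrix of the chain, $\mu$ its stationary law, and $e_M$ the probability in (5). Counting each visited vertex at its last visit gives

$$\mathbb E\,|\{X_0,\dots,X_M\}|\ge Me_M.$$

For each vertex $u$, choose a function $h_u$ from the vertices to $[0,1]$ with $h_u(u)=1$. Put $g=1-h_u\circ f$ and $B=\{z:f(z)\ne u\}$, so that $0\le g\le\mathbf 1_B$. Let $P_B$ be $P$ with the rows and columns outside $B$ set to zero. It has nonnegative entries and is a self-adjoint contraction of $L^2(\mu)$. Since $x^M\ge1-M(1-x)$ on $[-1,1]$,

$$\begin{aligned}\mathbb P\{u\notin\{X_0,\dots,X_M\}\}&=\langle\mathbf 1_B,P_B^M\mathbf 1_B\rangle\ge\langle g,P_B^Mg\rangle\\&\ge\|g\|^2-M\langle g,(I-P)g\rangle\\&\ge1-2\,\mathbb Eh_u(X_0)-\tfrac M2\,\mathbb E\big(h_u(X_0)-h_u(X_1)\big)^2.\end{aligned}$$

Summing the complementary probabilities over $u$ gives

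$$e_M\le\frac{2S_1}{M}+\frac{S_2}{2},\qquad S_1=\max_x\sum_uh_u(x),\qquad S_2=\max_{x\sim y}\sum_u\big(h_u(x)-h_u(y)\big)^2. \tag{11}$$

It suffices to achieve $S_2/2\le\alpha+\varepsilon/2$ with $S_1$ bounded independently of $G$. For bounded degree, put $b=\rho-1$ and take $0<\zeta<1/b$. In all cases $h_u$ vanishes outside the component of $u$.

*Graphs of degree at most $\rho$.* Let $h_u(x)=\zeta^{\operatorname{dist}(u,x)}$. Then $S_1\le1+\rho\zeta/(1-b\zeta)$.

Fix an edge $xy$. At most $b^j$ vertices $u$ are at distance $j$ from $x$ and $j+1$ from $y$, because a shortest path from $x$ to such a vertex avoids $y$. Each contributes $\zeta^{2j}(1-\zeta)^2$ to the sum. The same holds with $x$ and $y$ exchanged, and equidistant vertices contribute nothing. Thus

$$\frac{S_2}{2}\le\frac{(1-\zeta)^2}{1-b\zeta^2}.$$

This tends to $1-1/b=\alpha$ as $\zeta\to1/b$.

*Forests of degree at most $\rho$.* Root each component at a vertex of degree at most one, so that every vertex has at most $b$ children. Fix an integer $L\ge1$. If the lowest common ancestor of $u$ and $x$ lies $j$ levels above $u$ and $i$ levels above $x$, put

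$$h_u(x)=\zeta^j\max\{0,1-i/L\}.$$

Given $x$, $i$, and $j$, there are at most $b^j$ choices of $u$. Hence $S_1\le L/(1-b\zeta)$.

Let $y$ be a child of $x$. If $u$ lies $j\ge0$ levels below $y$ in its subtree, then $h_u(y)-h_u(x)=\zeta^j(1-\zeta)$. Every other $u$ has the same lowest common ancestor with $x$ as with $y$. The difference then has modulus at most $\zeta^j/L$, and it vanishes for $i\ge L$. Thus

$$\frac{S_2}{2}\le\frac{(1-\zeta)^2+1/L}{2(1-b\zeta^2)}.$$

This tends to $(1-1/b)/2=\alpha$ as $\zeta\to1/b$ and $L\to\infty$.

*All forests.* Use the last construction with $\zeta=0$ and $0^0=1$. Only $j=0$ contributes, so $S_1\le L$ and $S_2\le1+1/L$ for any degree. ∎

### B. Proof of Theorem 3

Take $M$ from Lemma 2 with $\varepsilon=\delta/8$. Let $\eta\ge8M/\delta$ and $D=(\alpha+\delta/2)\eta$.

*Step 1: The set of words.* Call a position of a word *fresh* if its letter does not occur in the next $M$ positions, or in the remaining ones when fewer are left. The nonfresh positions correspond to the pairs of successive occurrences of a letter at distance at most $M$. The number of fresh positions is therefore invariant under reversal.

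Let $\mathcal W$ consist of the words of at most $\eta+1$ letters with at most $D$ fresh positions. Such a word is specified by marking each position as fresh or giving it one of $M$ pointers, and then listing the fresh letters. Hence

$$|\mathcal W|\le(M+1)^{\eta+2}s^D\le s^{(\alpha+\delta)\eta}\qquad\text{for }s\ge(M+1)^{4/\delta}.$$

*Step 2: Pairs of walks.* Let $G$ have $v$ vertices, and let $\Gamma$ be its direct product with itself [4]. The vertices of $\Gamma$ are the equally labeled pairs $(x,x')$. Two pairs are adjacent when both coordinates are, and the two edge weights are multiplied. Then $c_w(G)^2$ is the weight of the walks of $\Gamma$ that spell $w$.

Let $A$ be the weighted adjacency matrix of $\Gamma$ and $\Lambda$ its largest eigenvalue. A nonnegative unit eigenvector for $\Lambda$ has entries at most one, so

$$T_k:=\sum_{|w|=k+1}c_w(G)^2=\mathbf 1^TA^k\mathbf 1\ge\Lambda^k. \tag{12}$$

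Fix $k\le\eta$. Let $\mathcal B$ be the set of walks of length $k$ in $\Gamma$ whose word is not in $\mathcal W$. Suppose that it is nonempty, and write its total weight as $\beta T_k$. Then $k+1>D\ge4M$, so $k\ge M$. We will bound $\beta$.

*Step 3: A reversible approximation.* Draw $Z=(Z_0,\dots,Z_k)$ from $\mathcal B$ with probability proportional to its weight. Put

$$\nu(z,z')=\frac1k\sum_{t<k}\mathbb P\{Z_t=z,\ Z_{t+1}=z'\},\qquad\mu(z)=\sum_{z'}\nu(z,z'),\qquad P(z,z')=\frac{\nu(z,z')}{\mu(z)}.$$

The law of $Z$ is invariant under reversal, so $\nu$ is symmetric. Hence $P$ is a reversible chain on the support of $\mu$, with stationary law $\mu$. By this symmetry and Jensen's inequality,

$$\sum\nu\log\frac AP=\sum_{z,z'}\nu(z,z')\log\frac{A(z,z')\sqrt{\mu(z)\mu(z')}}{\nu(z,z')}\le\log\big(\sqrt\mu^{\,T}A\sqrt\mu\big)\le\log\Lambda, \tag{13}$$

where the sums run over the support of $\nu$.

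Let $d_t\ge0$ be the expected Kullback–Leibler divergence of the law of $Z_{t+1}$ given $Z_0,\dots,Z_t$ from $P(Z_t,\cdot)$. The Shannon entropy of $Z$ is $H(Z)=\log(\beta T_k)-k\sum\nu\log A$. Using (12), (13), and $H(Z_0)\le\log v^2$, we get

$$\sum_{t<k}d_t=H(Z_0)-H(Z)-k\sum\nu\log P\le\log\frac{v^2}{\beta}. \tag{14}$$

*Step 4: Counting fresh positions.* Let $e(z)$ be the probability that, under $P$ started at $z$, the first coordinate does not return to its initial vertex within $M$ steps. Lemma 2 gives $\sum_z\mu(z)e(z)\le\alpha+\delta/8$.

Let $t\le k-M$. By the chain rule, the conditional law of the next $M$ steps of $Z$ has expected divergence $d_t+\dots+d_{t+M-1}$ from their law under $P$. If position $t$ is fresh, the first coordinate does not return during these steps. Pinsker's and Jensen's inequalities give

$$\mathbb P\{t\text{ is fresh}\}\le\mathbb E\,e(Z_t)+\sqrt{(d_t+\dots+d_{t+M-1})/2}.$$

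Sum over $t$, allowing $M$ for the last $M$ positions. Note that $\sum_{t<k}\mathbb E\,e(Z_t)=k\sum_z\mu(z)e(z)$, and that every walk in $\mathcal B$ has more than $D$ fresh positions. The Cauchy–Schwarz inequality and (14) yield

$$\Big(\alpha+\frac\delta2\Big)\eta<M+\Big(\alpha+\frac\delta8\Big)\eta+\sqrt{\frac{\eta M}{2}\log\frac{v^2}{\beta}}.$$

Since $M\le\delta\eta/8$, it follows that $\beta\le v^2e^{-\delta^2\eta/(8M)}$. With $c=\delta^2/(24M)$ and $v\le e^{c\eta}$, this gives $\beta\le e^{-c\eta}$. Multiplying by $\omega_kT_k$ and summing over $k$ proves (6). ∎

### C. Proof of Lemma 4

Consider a connected graph with $v$ vertices, largest adjacency eigenvalue $\Lambda$, and positive unit eigenvector $\psi$. Its maximal entropy random walk has transitions $P(x,y)=\psi(y)/(\Lambda\psi(x))$ along edges. It is reversible with respect to $\mu=\psi^2$. In stationarity, a walk $x_0,\dots,x_k$ has probability

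$$\psi(x_0)\psi(x_k)\Lambda^{-k}\ge\mu_{\min}\Lambda^{-k}. \tag{15}$$

Put $\gamma(x)=\sum_{t=0}^\eta P^t(x,x)$. Constants below depend only on $\rho$ and $\varepsilon$. We will find graphs with three properties.

- (i) $\Lambda\ge2$, $v\le\eta^C$, and $\mu_{\min}\ge\eta^{-C}$.
- (ii) The eigenvalues of $P$ other than $\pm1$ have modulus at most $1-1/(C\log^3\eta)$.
- (iii) $\sum_x\mu(x)/\gamma(x)\ge\alpha-\varepsilon/2$.

*Step 1: These properties suffice.* Let $m=\lceil(1-\varepsilon/8)\eta\rceil$, and let $Y$ be the number of distinct vertices among $X_0,\dots,X_m$ for the stationary chain. The expected number of visits to $x$ is $(m+1)\mu(x)$. By the Markov property, it is at most $\gamma(x)$ times the probability of visiting $x$. So (iii) gives $\mathbb EY\ge(\alpha-5\varepsilon/8)\eta$.

Take two vertices, on the same side if the graph is bipartite. The eigenfunctions for $\pm1$ agree at them. By (i), (ii), and the spectral expansion of $P$, the chains started from them are within total variation $1/2$ after $\tau=O(\log^4\eta)$ steps. Couple the chains in blocks of $\tau$ steps and keep them together once they meet. They then disagree at no more than $2\tau$ times in expectation.

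Each disagreement changes $Y$ by at most one. The increments of the Doob martingale of $Y$ at $X_1,\dots,X_m$ are therefore bounded by $2\tau$. The increment at $X_0$ is bounded by $2\tau+1$, because shifting time by one step changes the side and alters $Y$ by at most one. Azuma's inequality gives

$$p:=\mathbb P\{Y<(\alpha-\varepsilon)\eta\}\le\exp(-c'\eta/\log^8\eta).$$

For $m\le k\le\eta$, (15) shows that at most $p\Lambda^k/\mu_{\min}$ walks of length $k$ visit too few vertices. For $k<m$, there are at most $v\Lambda^k$ walks altogether. For large $\eta$, the total is at most

$$(\eta+1)\,\eta^C\,(p+2^{m-\eta})\,\Lambda^\eta\le e^{-\sqrt\eta}\Lambda^\eta.$$

As in (12), there are at least $\Lambda^\eta$ walks of length $\eta$. This proves the required property.

*Step 2: Graphs of degree at most $\rho$.* We use two facts about a uniformly random $\rho$-regular graph whose even order tends to infinity. With probability tending to one, all adjacency eigenvalues except the largest have modulus at most $2\sqrt{\rho-1}+0.01\le0.95\rho$ [14]. For each fixed $g$, the probability that its girth exceeds $g$ tends to a positive limit [15]. For large $\eta$, some graph on $v=2\eta^2$ vertices therefore has both properties.

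On this graph $P$ is the simple random walk, and (i) and (ii) hold. For $t\le g$, $P^t(x,x)$ is the same as on the infinite $\rho$-regular tree, where these probabilities sum to $(\rho-1)/(\rho-2)=1/\alpha$. For every $t$, $P^t(x,x)\le1/v+0.95^t$. Hence

$$\gamma(x)\le1/\alpha+20\cdot0.95^{g}+(\eta+1)/v.$$

Choosing $g$ large, and then $\eta$ large, gives (iii).

*Step 3: Forests of degree at most $\rho$.* Let $b=\rho-1$ and $i_0=\lceil2\log_b\eta\rceil$. Take the complete $b$-ary tree of depth $h=\lceil8i_0/\varepsilon\rceil$, and put $\theta=\pi/(h+2)$.

The functions on this tree split into orthogonal invariant subspaces $U_0,\dots,U_h$ (compare [12]). The space $U_0$ consists of the functions of the depth. For $j\ge1$, the space $U_j$ is spanned by functions supported strictly below a vertex $y$ of depth $j-1$. Each is a function of the depth times a coefficient attached to the relevant child of $y$, where the $b$ coefficients sum to zero.

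On $U_j$, the adjacency matrix acts as copies of $\sqrt b$ times the adjacency matrix of the path on the levels $j,\dots,h$. There is one copy for $j=0$, and there are $(b-1)b^{j-1}$ copies otherwise.

It follows that $\Lambda=2\sqrt b\cos\theta$, and that the eigenvalues other than $\pm\Lambda$ have modulus at most $2\sqrt b\cos(\pi/(h+1))$. The relative gap is thus at least of order $h^{-3}$. Level $i$ has stationary mass $2\sin^2((i+1)\theta)/(h+2)$, spread uniformly over its vertices. Since $h=O(\log\eta)$, properties (i) and (ii) follow. Moreover, the levels of depth less than $i_0$ have total mass at most $\varepsilon/4$.

Let $x$ have depth $i$. By symmetry among the $b^i$ vertices of that level, the indicator of $x$ has squared norm $b^{-i}$ in $U_0$ and $(b-1)b^{j-1-i}$ in $U_j$ for $1\le j\le i$.

Let $A_j$ be the adjacency matrix of the path on $j,\dots,h$. For a path with $l$ vertices, the characteristic polynomial at $2\cos\theta$ equals $\sin((l+1)\theta)/\sin\theta$. Cramer's rule gives, for $1\le j\le i$,

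$$\sum_{t\ge0}\frac{A_j^t(i,i)}{(2\cos\theta)^t}=\frac{2\cos\theta\,\sin((i-j+1)\theta)\,\sin((i+1)\theta)}{\sin\theta\,\sin(j\theta)}\le2(i-j+1)\frac{i+1}{j}.$$

The inequality holds because $\sin y/y$ decreases on $(0,\pi)$. Writing $l=i-j+1$, we obtain

$$\gamma(x)\le(\eta+1)b^{-i}+2(b-1)\sum_{l=1}^{i}l\,b^{-l}\,\frac{i+1}{i+1-l}.$$

The last fraction is at most $l+1$. By dominated convergence, the second term tends to $2b/(b-1)=1/\alpha$ as $i\to\infty$. Thus $\gamma(x)\le1/\alpha+o(1)$ uniformly over $i\ge i_0$, and (iii) holds for large $\eta$. ∎

### D. Proof of Theorem 8

Fix integers $J\ge1+16/\delta^2$ and $a$ with $a^{\delta/8}\ge2(J+1)$. Let $\ell=\lfloor(1-\delta/4)\eta/2\rfloor$.

*The trees.* Let $G_0$ consist of a center $o$, a pendant vertex $o'$ adjacent to it, and $J$ legs attached to it, each a path of $\ell$ vertices. The leg vertices have depths $1,\dots,\ell$, and we assign depth zero to $o$ and $o'$.

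Give $o$ and $o'$ colors of their own. Color every other vertex by its leg and its depth modulo three. The neighbors of any vertex then have distinct colors, so a walk that visits $o$ is determined by its colors.

Build a tree $G$ over $G_0$ as follows. Its root lies over $o$. The root has $a^3$ children over $o'$ and $a^2$ children over the first vertex of each leg. Every vertex over a leg vertex of depth less than $\ell$ has $a^2$ children over the next vertex of that leg. The degree is at most $\rho=a^3+Ja^2$, and there are at most $\rho^\eta$ vertices. Every labeling of $G_0$ induces one of $G$.

*Multiplicities.* Let $\xi$ be a walk of length $k\le\eta$ in $G_0$. Suppose that it traverses $oo'$ a total of $t$ times, and that the depths of its endpoints sum to $d$. Let $n(x)$ be the number of vertices over $x$, and $m(\xi)$ the number of walks of $G$ over $\xi$. A step toward $o$ has one lift, while a step away from $o$ has $a^2$ or $a^3$ lifts. Multiplying the counts for $\xi$ and its reversal gives

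$$m(\xi)^2=n(x_0)\,n(x_k)\,a^{2k+t}\le a^{2k+t+2d+6}. \tag{16}$$

If $\xi$ visits $o$, then $t\le k-d$. Otherwise $t=0$ and $d\le2\ell$. Call $\xi$ *long* if it visits $o$ and $d>2\ell-\delta\eta/4$. By (16), every walk that is not long satisfies

$$m(\xi)^2\le a^{3\eta+2\ell-\delta\eta/4+6}.$$

On the other hand, some long walk of length $\eta$ joins two different legs with $d\ge2\ell-1$ and $t=\eta-d$. It satisfies $m(\xi)^2\ge a^{3\eta+2\ell-1}$.

*Orthogonality.* For large $\eta$, both endpoints of a long walk lie on legs. Write $\phi(G)=\phi^++\phi^0+\phi^-$. The three terms count, respectively, the lifts of long walks between different legs, the lifts of the other long walks, and the remaining walks.

Distinct long walks spell distinct words. Moving the part after the last visit to $o$ onto another leg preserves both $m$ and the length. Hence

$$\|\phi^0\|=\frac{\|\phi^+\|}{\sqrt{J-1}}\le\frac\delta4\|\phi^+\|.$$

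The graph $G_0$ has $K\le2(J\ell+2)(J+1)^\eta$ walks of length at most $\eta$. The triangle inequality and $\omega_k\le\omega_\eta$ give

$$\|\phi^-\|/\|\phi^+\|\le K\,a^{7/2-\delta\eta/8},$$

which tends to zero by the choice of $a$.

A long walk between different legs visits at least $D=(1-\delta/2)\eta-1$ vertices of $G_0$. For large $s$ and $\eta$, Lemma 5 with $q=3J+2$ gives at least $s^{(1-\delta)\eta}$ labelings whose vectors $\phi^+$ have disjoint supports. Inequality (8) completes the proof. ∎

### E. Proof of Theorem 9

We may assume that $j\ge1$. A *totter* of a sequence $u_0,\dots,u_k$ is an index $t$ with $u_t=u_{t-2}$. Keep all words with $k<\eta/2$ and all words with at least $j$ totters. At most $2^ks^{\eta+1-j}$ words are kept for each $k$, which gives the stated count.

Fix $k\ge\eta/2$. The product graph $\Gamma$ of Appendix B has degree at most $\rho^2$ and has $T_k$ walks of length $k$. Let $\mathcal B$ be the set of those with fewer than $j$ totters. Every walk that spells a discarded word lies in $\mathcal B$.

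Take a walk in $\mathcal B$, delete its last $2j$ steps, and choose $j$ of the remaining steps. Replace each chosen step $z\to z'$ by $z\to z'\to z\to z'$. Each replacement adds two totters, so the result has length $k$ and fewer than $3j$ totters.

The positions of the inserted vertices form a subset of these totters. That subset determines the chosen steps and the shortened walk, which has at most $\rho^{4j}$ extensions to length $k$. Therefore

$$|\mathcal B|\binom{k-2j}{j}\le2^{3j}\rho^{4j}\,T_k.$$

Since $k-2j\ge\eta/4\ge16\rho^4j$, the binomial coefficient is at least $(16\rho^4)^j$. Hence $|\mathcal B|\le2^{-j}T_k$. Multiplying by $\omega_k$ and summing over $k$ proves the claim. ∎
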